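# Down-up distances in semimodular posets via greedy paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distance between two graphical models is easier to compute when the search can be confined to paths of a simple shape. Taeb, Guo and Henckel showed that their model-oriented distance is always attained by a path that first descends and then ascends exactly when the poset of models is lower semimodular. We prove this theorem in a few lines. Instead of reshaping an arbitrary shortest path, we walk toward the target and step down whenever possible. One application of semimodularity shows that this walk has the required shape, with no induction, rank function or counting argument. The same idea characterizes when down-up paths suffice under arbitrary positive weights.

## 1. Introduction

Graphs that represent statistical models are partially ordered by inclusion of those models. Taeb, Guo and Henckel (2025) use this order to compare graphs: their *model-oriented distance* counts the steps needed to pass from one graph to another in the Hasse diagram. The diagram is usually enormous, so it matters which paths a search may ignore.

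Their key structural result, Theorem 1 of that paper, says that *down-up* paths suffice for all pairs of graphs if and only if the poset is *lower semimodular*. It underlies their formulas for undirected graphs, directed acyclic graphs and acyclic directed mixed graphs, as well as their treatment of polytrees. Semimodularity concerns only paths of length two, so the work lies in passing to paths of arbitrary length. We show that this passage is immediate once the right path is chosen.

### 1.1. Related work

The earlier arguments closest to ours come from *order theory* and from *abstract rewriting*.

In order theory, versions of the theorem are known for graded posets (Monjardet, 1981, Theorem 8) and for discrete semilattices (Foldes and Radeleczki, 2021, Proposition 2.5). Harms (2019, §3) treats semimodular lattices using ranks and inversions along a shortest path. Olave (2026, Lemma 3.1) uses semimodularity to replace a path that has a single peak. Taeb, Guo and Henckel (2025, Appendix C.6) proceed by induction on the distance, select a shortest path with the fewest up-down segments, and distinguish two cases. One case rests on a tiling by diamonds, which they indicate in a figure and which takes a further induction to write out.

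In rewriting, lower semimodularity is the one-step *diamond property* of the covering relation, and its sufficiency goes back in essence to Newman (1942). The shortest earlier argument we know belongs to this tradition. Call a pair of steps an *inversion* if the earlier one goes up and the later one goes down. Exchange a peak of the path for a valley, check that the number of inversions drops, and repeat until no peak remains.

We use the same diamond, but only once. The repetition, and the count that controls it, are needed only because one starts from an arbitrary shortest path.

**Example 1.** Order the undirected graphs over a vertex set by inclusion of edges. Let $\mathcal G_s$ and $\mathcal G_t$ have $k$ edges each and none in common. Adding the edges of $\mathcal G_t$ and then deleting those of $\mathcal G_s$ gives a shortest path with $k^2$ inversions, so $k^2$ exchanges are needed to make it down-up. Suppose instead that we step down whenever this brings us closer to $\mathcal G_t$. We then make $k$ deletions followed by $k$ additions, and there is nothing to repair.

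Choosing an object greedily and refuting a defect by a single exchange is a standard device; compare the lexicographically first chains of Björner (1980). Our contribution is its use for this theorem. Table 1 compares the proofs that apply at the theorem's full generality.

**Table 1.** Ingredients of three proofs that down-up paths suffice.

| Proof | Induction or repeated exchange | Auxiliary count on paths | Case distinction |
|---|---|---|---|
| Taeb, Guo and Henckel | yes | up-down segments | yes |
| Diamond argument | yes | inversions | no |
| This paper | no | none | no |

### 1.2. Main contributions and organization of the paper

1. We give a self-contained proof of the full theorem, including both implications and the dual statement. The simplification is in the sufficiency of semimodularity. Necessity was already short, and our argument for it is in substance that of Taeb, Guo and Henckel.

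2. We apply the same idea to weighted covering relations, an extension of the distance that those authors propose for future work. This gives a necessary and sufficient condition for down-up paths to suffice.

Section 2 collects the definitions. Section 3 introduces greedy paths and states the results, and Section 4 comments on their scope. The proofs are in Appendix A and use no outside results.

## 2. Background

### 2.1. Posets, paths and distances

Let $\mathcal L=(\mathrm L,\preceq)$ be a poset. We write $x\lessdot y$, or $y\gtrdot x$, if $x\prec y$ and no element lies strictly between them. In this case $y$ *covers* $x$, and the two are *neighbors*.

A *path* of length $n\ge 0$ is a sequence $(x_0,\dots,x_n)$ in which consecutive elements are neighbors. We call $\mathcal L$ *connected* if any two elements are joined by a path. A path is *down-up* if

$$x_0\gtrdot\cdots\gtrdot x_i\lessdot\cdots\lessdot x_n\qquad\text{for some }0\le i\le n,$$

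and *up-down* if this holds with the relations reversed. A *peak* of a path is a consecutive triple $x\lessdot y\gtrdot z$. Thus a path is down-up exactly when it has no peak.

**Definition 1 (Distances).** For $s,t\in\mathrm L$, let $d(s,t)$ be the least length of a path from $s$ to $t$. Define $d_{\downarrow\uparrow}(s,t)$ and $d_{\uparrow\downarrow}(s,t)$ in the same way using only down-up and only up-down paths, respectively, with $\min\emptyset=\infty$.

**Definition 2 (Semimodularity).** The poset is *lower semimodular* if, whenever $x\lessdot y\gtrdot z$ and $x\ne z$, some $w$ satisfies $x\gtrdot w\lessdot z$. It is *upper semimodular* if the reversed order is lower semimodular.

### 2.2. Model-oriented posets

Let $\mathfrak G$ be a class of graphs over a fixed finite vertex set, with finitely many edge types. Let $\mathcal M$ assign a statistical model to each graph injectively. The *model-oriented poset* orders $\mathfrak G$ by setting $\mathcal G\preceq\mathcal G'$ when $\mathcal M(\mathcal G)\subseteq\mathcal M(\mathcal G')$. Its distance $d$ is the model-oriented distance.

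This poset is finite, so any two comparable elements are joined by a chain of covers. It is therefore connected whenever it has a least or a greatest element.

## 3. Down-up distances via greedy paths

### 3.1. Greedy paths and semimodularity

Fix a target $t$ in a connected poset. Every $x\neq t$ has a neighbor that is closer to $t$, namely the next element on a shortest path, and any such neighbor is closer by exactly one.

**Definition 3 (Greedy path).** A *greedy path* from $s$ to $t$ starts at $s$ and, until it reaches $t$, moves to a neighbor closer to $t$, choosing one below the current element whenever there is one.

Greedy paths exist and have length $d(s,t)$, however ties are broken.

**Theorem 1 (Semimodularity and down-up paths).** *A connected poset is lower semimodular if and only if $d_{\downarrow\uparrow}=d$, and in that case every greedy path is down-up. Dually, it is upper semimodular if and only if $d_{\uparrow\downarrow}=d$.*

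By Section 2.2, the first equivalence applies to every model-oriented poset with a least element, and the second to every one with a greatest element. These two statements make up Theorem 1 of Taeb, Guo and Henckel (2025). Figure 1 shows the idea of the proof.

```
          y
        /   \
       x     z  · · ·  t
        \   /
          w
```

**Figure 1.** If $z$ is two steps closer to $t$ than $x$ is, then $w$ is one step closer. A greedy path would therefore not have climbed from $x$ to $y$.

### 3.2. Weighted covering relations

Give each pair of neighbors a weight $\omega(x,y)=\omega(y,x)>0$. Define $d^\omega$ and $d^\omega_{\downarrow\uparrow}$ as in Definition 1, with total weight in place of length.

**Proposition 1 (Weighted down-up paths).** *In a finite connected poset, $d^\omega_{\downarrow\uparrow}=d^\omega$ if and only if*

$$d^\omega_{\downarrow\uparrow}(x,z)\le\omega(x,y)+\omega(y,z)\qquad\text{whenever }x\lessdot y\gtrdot z\text{ and }x\ne z.\tag{1}$$

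Condition (1) is akin to the local diagrams with measured steps of van Oostrom and Toyama (2016). It allows the detour below a peak to have any number of steps, so an exchange may increase the number of inversions. The greedy argument is unaffected, since it only needs the first step of the detour to go down.

**Example 2.** Consider the pentagon with covers $\hat0\lessdot a\lessdot b\lessdot\hat1$ and $\hat0\lessdot c\lessdot\hat1$. It is not lower semimodular, and $d(b,c)=2<3=d_{\downarrow\uparrow}(b,c)$. Put weight $2$ on the two covers at $\hat1$ and weight $1$ on the others. Up to symmetry, the only instance of (1) reads $3\le4$. Hence $d^\omega_{\downarrow\uparrow}=d^\omega$.

## 4. Discussion

A greedy path is defined through the distance to its target, so it does not by itself give an algorithm for that distance. It does show which paths an algorithm may ignore, even without semimodularity. The proof of Theorem 1 shows that, in any connected poset, a greedy path can have a peak $x\lessdot y\gtrdot z$ only if $x$ and $z$ cover no common element. Hence any two elements are joined by a shortest path in which every peak is a violation of lower semimodularity.

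This applies to completed partially directed acyclic graphs, whose poset is not semimodular in general. A graphical description of the violating peaks could help to prune the search for that class.

## Appendix A: Proofs

### A.1. Proof of Theorem 1

**'⇒' direction.** Suppose the poset is lower semimodular and a greedy path from $s$ to $t$ has a peak $x\lessdot y\gtrdot z$. Then $d(z,t)=d(x,t)-2$. In particular $x\ne z$, so some $w$ satisfies $x\gtrdot w\lessdot z$, and

$$d(w,t)\le 1+d(z,t)<d(x,t).$$

The greedy path should therefore have stepped down from $x$, a contradiction. Hence every greedy path is down-up. Since greedy paths are shortest paths, $d_{\downarrow\uparrow}=d$.

**'⇐' direction.** Let $x\lessdot y\gtrdot z$ with $x\ne z$. Then $x$ and $z$ are incomparable, since otherwise the larger would lie strictly between the smaller and $y$. As $d_{\downarrow\uparrow}(x,z)=d(x,z)\le2$, a down-up path of length at most two joins them. By incomparability it has both a downward and an upward step, so it reads $x\gtrdot w\lessdot z$.

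Reversing the order gives the dual statement. ∎

### A.2. Proof of Proposition 1

**'⇒' direction.** The path $(x,y,z)$ shows that $d^\omega(x,z)\le\omega(x,y)+\omega(y,z)$, which gives (1).

**'⇐' direction.** Fix $s$ and $t$. Call a step from $x$ to a neighbor $y$ *tight* if $d^\omega(x,t)=\omega(x,y)+d^\omega(y,t)$. Equivalently, it is the first step of a minimum-weight path from $x$ to $t$, so every $x\ne t$ has a tight step. Walk from $s$ along tight steps, choosing a downward one whenever possible. The distance to $t$ strictly decreases and the poset is finite, so the walk reaches $t$. Its total weight is $d^\omega(s,t)$.

Suppose the walk has a peak $x\lessdot y\gtrdot z$. Then

$$d^\omega(x,t)=\omega(x,y)+\omega(y,z)+d^\omega(z,t),$$

so $x\ne z$. By (1), some down-up path $q$ from $x$ to $z$ has weight at most $\omega(x,y)+\omega(y,z)$. Following $q$ by a minimum-weight path from $z$ to $t$ gives a minimum-weight path from $x$ to $t$, so the first step of $q$ is tight.

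This step is downward. Otherwise $q$ would only ascend, giving $x\prec z\prec y$, contrary to $x\lessdot y$. The walk should therefore have stepped down from $x$, a contradiction. Hence the walk is down-up, and $d^\omega_{\downarrow\uparrow}(s,t)=d^\omega(s,t)$. ∎
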